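# Cauchy or finite variance? Detection boundaries for Stein-type goodness-of-fit tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ebner, Eid and Klar test for the Cauchy family with a weighted $L^2$-norm of an empirical Stein identity. We determine how far the weight function and the estimator can improve these tests against laws with density at most 1 that have variance at most $R$ or are concentrated on $[-R,R]$. For a fixed tuning parameter, the detection boundary is $R\asymp n^{1/5}$. If the parameters are estimated by $k$ scoring steps, started at the median and the half-interquartile range, an explicit weight function raises the boundary to $\min\{n^{(k+1)/4},n\}$. We prove a matching lower bound for all tests that compare any number of these statistics with non-random critical values, provided the weights have negligible mass at frequencies above $n^{o(1)}$. Within this class, three steps are necessary and sufficient for the optimal rate $n$, although one step already gives an efficient estimator.

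## 1 Introduction

A Cauchy law has no variance, but a sample of size $n$ can hardly be told from one whose law has a very large finite variance. This article asks how large that variance must be to deceive a given test. Let C$(\alpha,\beta)$ be the law of $\alpha+\beta X$, where $X$ has density
$$p(x)=\frac1{\pi(1+x^2)},\qquad x\in\mathbb R .$$
Given i.i.d. observations $X_1,\dots,X_n$, the hypothesis $H_0$ is that their law is C$(\alpha,\beta)$ for some $\alpha\in\mathbb R$, $\beta>0$.

Tests of $H_0$ based on the empirical characteristic function are studied in [11, 17], and Möbius invariant tests for the spherical Cauchy model in [3]. Ebner, Eid and Klar [9] characterize C$(0,1)$ by the identity $\mathbb E g_t(X)=0$, $t\in\mathbb R$, where
$$g_t(y)=(it-s(y))e^{ity},\qquad s(y)=\frac{2y}{1+y^2}.$$
Their statistic is a kernel Stein discrepancy in the sense of [7, 16]. For a target with bounded score, the standard discrepancies of this kind do not control weak convergence [2, 10]. Separation rates for a simple hypothesis are found in [12]. Estimated parameters are treated in [4, 13, 14] and in [9] by first-order asymptotics, in which the estimator enters through its linear representation. We show that estimators with the same linear representation can lead to detection boundaries that differ by powers of $n$.

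The starting point is a quantitative form of the characterization.

**Theorem 1.1.** *There are absolute constants $c,\kappa>0$ with the following property. If $R\ge2$ and the random variable $Y$ satisfies $\mathbb E[Y^2\mathbf 1\{|Y|>R\}]\le\kappa R$, then*
$$\int_0^1|\mathbb E g_t(Y)|\,\min(R,1/t)^3\,dt\ \ge\ c .$$

*Proof.* Fix a smooth function $b$ on $[0,\infty)$ that equals 1 near 0, vanishes on $[1,\infty)$, and satisfies $\int b^-\ge16\int b^+$. Put
$$m(t)=\frac{(1-t)^3(1-b(Rt))}{t},\qquad J(y)=\int_0^1\sin(ty)\,m(t)\,dt .$$
Then $m$ vanishes near 0, $m(1)=m'(1)=0$, and $|m-m''|\le C\min(R,1/t)^3$. Two integrations by parts give $f(y):=(1+y^2)J(y)=\int_0^1\sin(ty)(m-m'')(t)\,dt$. Hence
$$\int_0^1\operatorname{Im}g_t(y)\,(m-m'')(t)\,dt=f'(y)-s(y)f(y)=(1+y^2)J'(y).\tag{1}$$
Moreover,
$$J'(y)=\frac{3(y^2-2+2\cos y)}{y^4}-\frac1R\int_0^1\Big(1-\frac uR\Big)^3\cos\Big(\frac{uy}R\Big)b(u)\,du .$$
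The first term is continuous, positive and asymptotic to $3/y^2$. The last integral is bounded. For $|y|\le R$ it is at most 0, because the factor multiplying $b$ lies in $[1/16,1]$. So (1) is at least $c_0-CR^{-1}y^2\mathbf 1\{|y|>R\}$ for some $c_0>0$. Take expectations and choose $\kappa=c_0/(2C)$. ∎

**Remark 1.2.** No density is needed, so the theorem applies to empirical distributions. For the laws $P_R$ of Section 4 the integral stays bounded as $R\to\infty$, by (8). The inequality is therefore of the right order.

### 1.1 The tests and their detection boundaries

As in [18], write $\theta=\alpha+i\beta$, and put
$$v(y)=\frac{y^2-1}{y^2+1},\qquad w(y)=\frac{y-i}{y+i}=v(y)-is(y),\qquad \rho(\theta)=\frac1n\sum_{j=1}^n w\Big(\frac{X_j-\alpha}{\beta}\Big).$$
The likelihood equations read $\rho(\theta)=0$. For $n\ge3$ distinct observations they have exactly one solution with $\beta>0$, the maximum likelihood estimator $\theta_\infty$; see [8] and [19, Theorem 3.2]. Let $\alpha_0$ be the sample median and $\beta_0$ half the sample interquartile range. Define $\theta_k=\alpha_k+i\beta_k$ by
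$$\theta_{k+1}=\alpha_k+i\beta_k\frac{1+\rho_k}{1-\rho_k},\qquad \rho_k=\rho(\theta_k).\tag{2}$$
This is the iteration of Okamura and Otobe [19], who group the steps in pairs. It agrees with the Fisher scoring step $\theta_k+2i\beta_k\rho_k$ up to terms of order $\beta_k|\rho_k|^2$. The simulations in [9] use $k=0$ and $k=\infty$.

Fix $k\in\{0,1,\dots,\infty\}$ and let $Y_j=(X_j-\alpha_k)/\beta_k$. For an even weight $\omega\ge0$ with $\int(1+t^2)\omega(t)\,dt<\infty$, the statistic of [9] is
$$T_n(\omega)=\int_{-\infty}^\infty|Z_n(t)|^2\omega(t)\,dt,\qquad Z_n(t)=\frac1{\sqrt n}\sum_{j=1}^ng_t(Y_j).$$
We write $T_{n,a}$ if $\omega(t)=e^{-a|t|}$. These statistics are invariant under changes of location and scale, so under $H_0$ we take C$(0,1)$. The *level $\gamma$ test* rejects if the statistic exceeds its null $(1-\gamma)$-quantile, where $0<\gamma<1$ is fixed.

The lower bound covers more general tests. Fix any sequence with $\log^2n\le L_n=n^{o(1)}$, and let $\mathcal W_n$ be the set of weights with
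$$\int_{|t|>L_n}(1+t^2)\,\omega(t)\,dt\le n^{-4}\int_{-L_n}^{L_n}\omega(t)\,dt .\tag{3}$$
It contains every weight supported in $[-L_n,L_n]$. For any $a_0>0$ and large $n$, it also contains all $e^{-a|t|}$ with $a\ge a_0$ and their mixtures. An *aggregated test* rejects if
$$T_n(\omega)>c_n(\omega)\quad\text{for at least one }\omega\in\Omega_n ,$$
where the set $\Omega_n\subset\mathcal W_n$ and the critical values $c_n(\omega)$ are non-random but otherwise arbitrary. This includes choosing $a\ge a_0$ from the data by minimizing the exact $p$-value, in the spirit of [21, 22]. A data-driven choice of $a$ is among the extensions suggested in [9].

For $R\ge1$, let $\mathcal F(R)$ be the set of laws with density at most 1 and
$$\mathbb E[X^2\mathbf 1\{|X|>R\}]\le R .$$
The bound on the density fixes the unit of length. Among laws with such a density, $\mathcal F(R)$ contains those concentrated on $[-R,R]$ and, after centring, those with variance at most $R$.

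We call $b_n$ a *detection boundary* if the power tends to 1 uniformly on $\mathcal F(R_n)$ when $R_n/b_n\to0$, while power minus size tends to 0 along some laws in $\mathcal F(R_n)$ when $R_n/b_n\to\infty$. Put
$$r_n=\min\{n^{(k+1)/4},\,n\},\qquad \omega_n^*(t)=(1+r_n|t|)^{-9/2}e^{-|t|}.$$
Then $T_n(\omega_n^*)$ is the average of $T_{n,1+r_nu}$ over a gamma distributed $u$ with shape $9/2$. In particular $\omega_n^*\in\mathcal W_n$ for large $n$. Theorems 3.1 and 4.1 give the following boundaries.

| | $k=0$ | $k=1$ | $k=2$ | $3\le k\le\infty$ |
|---|---|---|---|---|
| $T_{n,a}$ with $a$ fixed | $n^{1/5}$ | $n^{1/5}$ | $n^{1/5}$ | $n^{1/5}$ |
| $T_n(\omega_n^*)$, optimal among aggregated tests | $n^{1/4}$ | $n^{1/2}$ | $n^{3/4}$ | $n$ |

No test of any kind has a boundary of larger order than $n$.

The exponents have a simple origin. The least favourable alternative changes $n^{-1/2}Z_n(t)$ by about $R^{-2}$, mainly for $|t|\lesssim1/R$. At these frequencies the noise contains the residual $\rho_k$ of the likelihood equations, which has order $n^{-(k+1)/2}$. The main work is to show that no combination of weights in $\mathcal W_n$ avoids this noise.

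Section 2 separates the residual from the rest of $Z_n$. Section 3 contains the upper bounds and Section 4 the lower bounds, which are proved in the Appendix. Throughout, $c,C$ are positive constants that may depend on $k$ and on a fixed $a$. The norm of $L^2(p)$ is $\|\cdot\|$, and "w.h.p." means with probability tending to 1.

## 2 Behaviour under the null hypothesis

For a C$(0,1)$ sample, let $\mathbb G_nf=n^{-1/2}\sum_j(f(X_j)-\mathbb Ef(X_1))$. We shall often use the elementary bound
$$\mathbb E\min\{1,\varepsilon(1+|X_1|)\}^2\le C\varepsilon,\qquad\varepsilon>0.\tag{4}$$
Put $A(t)=(1+|t|+t^2)e^{-|t|}$, $B(t)=t(1+|t|)e^{-|t|}$ and
$$\tilde g_t=g_t+A(t)s+iB(t)v,\qquad \ell_t(z)=A(t)\operatorname{Im}z-iB(t)\operatorname{Re}z .$$
For every sample we have the exact decomposition
$$Z_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\tilde g_t(Y_j)+\ell_t(\sqrt n\,\rho_k).\tag{5}$$

**Lemma 2.1.** *The function $\tilde g_t$ is orthogonal to $1,s,v$ in $L^2(p)$. For all $t,y\in\mathbb R$,*
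$$|\tilde g_t(y)|\le C|t|\min\{1,|t|(1+|y|)\},\qquad|\partial_y\tilde g_t(y)|\le Ct^2,\qquad|\partial_t\tilde g_t(y)|\le C|t|(1+|y|).$$
*In particular $\|\tilde g_t\|\le C|t|^{3/2}$.*

*Proof.* Let $X\sim$ C$(0,1)$. Since $g_t(x)p(x)=(p(x)e^{itx})'$, we have $\mathbb E[g_t(X)u(X)]=-\mathbb E[e^{itX}u'(X)]$ for $u=1,s,v$. From
$$\mathbb E\frac{e^{itX}}{1+X^2}=\frac{1+|t|}2e^{-|t|},\qquad \mathbb E\frac{e^{itX}}{(1+X^2)^2}=\frac{3+3|t|+t^2}8e^{-|t|}$$
we obtain $\mathbb E[g_ts]=-A/2$ and $\mathbb E[g_tv]=-iB/2$. As $w(X)$ is uniform on the unit circle, $s(X)$ and $v(X)$ are centred and uncorrelated with variance $1/2$. This proves the orthogonality.

Since $v(y)=ys(y)-1$,
$$\tilde g_t(y)=it(e^{ity}-1)-s(y)(e^{ity}-1-ity)+(A(t)-1)s(y)+i(B(t)-t)v(y).$$
The pointwise bounds follow term by term. Indeed, $ys(y)$ and $y^2s'(y)$ are bounded, $|A-1|+|B-t|\le C\min(|t|,t^2)$, and $|A'|+|B'-1|\le C|t|$. The norm bound follows from (4). ∎

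That each step of such an iteration gains a power of $n$ is a known principle, see [20]. The lower bound needs the leading term. Let $M_m=n^{-1}\sum_jw(X_j)^m$.

**Lemma 2.2.** *Let the observations have a continuous law, which may depend on $n$. Suppose that $\theta_0-i$ and $M_1,\dots,M_4$ are $O_{\mathbb P}(n^{-1/2})$. Then for $0\le k\le\infty$,*
$$\theta_k-i=O_{\mathbb P}(n^{-1/2}),\qquad\rho_k=M_1-\frac{\theta_k-i}{2i}+O_{\mathbb P}(n^{-1}).$$
*For finite $k$ we have $\rho_{k+1}=\bar\rho_k\,(M_2+O_{\mathbb P}(n^{-1}))$, and hence $\rho_k=O_{\mathbb P}(n^{-(k+1)/2})$.*

*Proof.* With $d=(\theta-i)/(\theta+i)$ and $w=w(x)$, direct calculation gives
$$w\Big(\frac{x-\alpha}\beta\Big)=\frac{1-\bar d}{1-d}\cdot\frac{w-d}{1-\bar dw}=w-d+(d-\bar d)w+\bar dw^2+O(|d|^2),\tag{6}$$
uniformly in $x$ as $d\to0$. Suppose $\theta_k-i=O_{\mathbb P}(n^{-1/2})$. Averaging the first three powers of (6) gives the formula for $\rho_k$, as well as
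$$\mu_m:=\frac1n\sum_jw(Y_j)^m=M_m+O_{\mathbb P}(n^{-1}),\qquad m=2,3 .$$
By (2), the identity in (6) with $x=Y_j$ and $d=\rho_k$ gives the value of $w$ at the next residual. Expanding the geometric series and averaging,
$$\rho_{k+1}=\frac{1-\bar\rho_k}{1-\rho_k}\big(\bar\rho_k\mu_2+\bar\rho_k^2\mu_3+O(|\rho_k|^3)\big)=\bar\rho_k\big(M_2+O_{\mathbb P}(n^{-1})\big).$$
Also $\theta_{k+1}-\theta_k=O_{\mathbb P}(n^{-1/2})$, so induction covers all finite $k$.

Finally, by (6) the map $d\mapsto d+\rho(\theta)=M_1+O(|d|(|M_1|+|M_2|+|d|))$ sends the disc $|d|\le2|M_1|$ into itself w.h.p. By Brouwer's theorem it has a fixed point, and by uniqueness this point corresponds to $\theta_\infty$. ∎

Under $H_0$ the lemma applies, and all $\theta_k$ with $k\ge1$ have the linear representation of the maximum likelihood estimator. By [9, Corollary 2.2], $T_{n,a}$ converges in law for fixed $a$ to a non-degenerate weighted sum of independent $\chi_1^2$ variables. The limit is the same for all $k\ge1$.

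**Theorem 2.3.** *Under $H_0$ we have $T_n(\omega_n^*)=O_{\mathbb P}(nr_n^{-5})$.*

*Proof.* Uniformly in $j$, $|Y_j-X_j|\le(1+|X_j|)\,O_{\mathbb P}(n^{-1/2})$. Truncation at $n^2$ shows that $n^{-1}\sum_j|X_j|=O_{\mathbb P}(\log n)$. By (5) and the two lemmas, uniformly in $t$,
$$|Z_n(t)|\le|\mathbb G_n\tilde g_t|+t^2\,O_{\mathbb P}(\log n)+O_{\mathbb P}(\sqrt n\,r_n^{-2}).$$
Here $\mathbb E|\mathbb G_n\tilde g_t|^2\le C|t|^3$. The integrals of $|t|^3$, $t^4$ and $1$ against $\omega_n^*$ are $O(r_n^{-4})$, $O(r_n^{-9/2})$ and $O(r_n^{-1})$. The claim follows since $n^{1/4}\le r_n\le n$. ∎

## 3 Uniform consistency

**Theorem 3.1.** *Let $0\le k\le\infty$. The power of the level $\gamma$ test tends to 1 uniformly on $\mathcal F(R_n)$ in each of the following cases:*

*a) the statistic is $T_{n,a}$ with $a>0$ fixed, and $R_n=o(n^{1/5})$;*

*b) the statistic is $T_n(\omega_n^*)$, and $R_n=o(r_n)$.*

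*Proof.* Write $R=R_n$. All statements made w.h.p. in this proof are uniform on $\mathcal F(R)$. We first show that w.h.p.
$$|Y_j|\le C(|X_j|+R),\qquad j=1,\dots,n.\tag{7}$$
We have $\mathbb P(|X_1|>3R)\le1/9$, and the Glivenko–Cantelli theorem holds uniformly over all laws. So w.h.p. fewer than $n/5$ observations lie outside $[-3R,3R]$, and every interval of length $1/3$ contains fewer than $2n/5$. Thus $|\alpha_0|\le3R$ and $\beta_0\ge1/6$, which gives (7) for $k=0$.

For $k=\infty$, the equation $\operatorname{Re}\rho_\infty=0$ says that the mean of $1/(1+Y_j^2)$ is $1/2$. Hence at least $4n/9$ residuals satisfy $|Y_j|\le3$. It follows that $\beta_\infty\ge1/18$ and $|\alpha_\infty|\le3R+3\beta_\infty$, and (7) holds.

Now let $k$ be finite. The quartiles of the residuals from $\theta_0$ are $y\le0\le y+2$. They split the line into three intervals, each containing at least $n/5$ of these residuals for large $n$. A point of the middle interval has modulus at most 2 and distance at least 1 from one of the outer intervals. For these residuals we therefore have
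$$1-|\rho_0|^2=\frac1{2n^2}\sum_{j,l}|w(Y_j)-w(Y_l)|^2\ge c .$$
The step (2) is the antiholomorphic self-map $\theta\mapsto\bar\theta+n/\sum_j(X_j-\bar\theta)^{-1}$ of the upper half-plane. Moreover, $|\rho_k|=|\theta_{k+1}-\theta_k|/|\theta_{k+1}-\bar\theta_k|$ is the pseudo-hyperbolic distance between consecutive iterates. The Schwarz–Pick lemma gives $|\rho_k|\le|\rho_0|$. By (2), each step therefore increases $1+|Y_j|$ by at most a constant factor. This proves (7).

Let $\lambda_n\to\infty$ slowly. By Markov's inequality, $n^{-1}\sum_jX_j^2\mathbf 1\{|X_j|>R\}\le\lambda_nR$ w.h.p. By (7), $|Y_j|>2CR$ implies $|X_j|>R$ and $|Y_j|\le2C|X_j|$. So Theorem 1.1 applies to the empirical law of the $Y_j$, with $R'=C'\lambda_nR$ for a suitable constant $C'$. The Cauchy–Schwarz inequality yields
$$T_n(\omega)\ge cn\Big(\int_0^1\frac{\min(R',1/t)^6}{\omega(t)}\,dt\Big)^{-1}.$$
In case a) the integral is at most $CR'^5=o(n)$, so $T_{n,a}\to\infty$. In case b) it is at most $Cr_n^{9/2}R'^{1/2}=o(r_n^5)$, so $r_n^5T_n(\omega_n^*)/n\to\infty$. By Section 2, the correspondingly scaled critical values are bounded. ∎

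## 4 Lower bounds

The least favourable alternative is obtained by folding the Cauchy tails back smoothly. Fix a smooth even function $\chi$ that equals 1 on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and lies strictly between 0 and 1 elsewhere. Let $P_R$ have density
$$p_R(x)=p(x)\,q_R(x/R),\qquad q_R=\chi+\lambda_R\,\chi(1-\chi),$$
where $\lambda_R>0$ makes the total mass 1. As a ratio of two integrals of exact order $1/R$, the number $\lambda_R$ stays bounded as $R\to\infty$.

The law $P_R$ is symmetric and agrees with C$(0,1)$ on $[-R/2,R/2]$. It is concentrated on $[-R,R]$, has variance at most $CR$, and belongs to $\mathcal F(R)$ for large $R$. Integration by parts gives
$$\Big|\int g_t\,p_R\Big|=\Big|\frac1R\int e^{itx}p(x)q_R'(x/R)\,dx\Big|\le\frac{C}{R^2(1+R|t|)},\tag{8}$$
where the decay in $t$ comes from a second integration by parts.

**Theorem 4.1.** *Let $0\le k\le\infty$.*

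*a) If $a>0$ is fixed and $R_n/n^{1/5}\to\infty$, the power against $P_{R_n}$ of the level $\gamma$ test based on $T_{n,a}$ tends to $\gamma$.*

*b) If $R_n/r_n\to\infty$, then for every sequence of aggregated tests with weights in $\mathcal W_n$,*
$$\mathbb P_{P_{R_n}}(\text{reject})-\mathbb P_{H_0}(\text{reject})\longrightarrow0 .$$
*If $R_n/n\to\infty$, the same holds for every sequence of tests, with the size evaluated at* C$(0,1)$.

The proof is given in Appendix A.2. Since $P_R$ has both bounded support and variance at most $CR$, the table in Section 1.1 is valid for either kind of alternative separately.

**Remark 4.2.** For $k=0$, the Kolmogorov–Smirnov test is consistent against $P_{R_n}$ when $n^{1/4}\ll R_n\ll n^{1/2}$. Indeed, no residual exceeds $2R_n$ w.h.p., so the Kolmogorov distance is at least $c/R_n$. In this range every aggregated test is powerless.

The simulations in [9] also show a strong effect of the estimator. For $n=50$ and normal data, $T_{n,4}$ rejects in 1% of the samples when $k=0$ and in 95% when $k=\infty$. That the score dominates $T_{n,a}$ as $a\to\infty$, for fixed $n$, is observed in [9, Remark 2.5].

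Condition (3) cannot simply be removed from Theorem 4.1 b).

**Theorem 4.3.** *Let $0\le k\le\infty$ and $n^{1/5}\le R_n=o(n)$. There are compactly supported weights $\omega_n$, not subject to (3), such that the power against $P_{R_n}$ of the level $\gamma$ test based on $T_n(\omega_n)$ tends to 1.*

The weights are constructed in Appendix A.3. They live at extremely high frequencies and are not meant for practical use.

## 5 Outlook

Several questions remain open. We have not determined the limiting power when $R_n/r_n$ tends to a positive constant. Theorem 4.1 does not cover tuning parameters that tend to 0 polynomially fast, nor the integrated squared error estimator of [17]. All power statements are asymptotic, and the finite-sample behaviour of $T_n(\omega_n^*)$ has not been examined. For Student's law with $\nu<2$ degrees of freedom, the balance of signal and residual suggests the boundary $\min\{n^{(k+1)/(2\nu+2)},n^{1/\nu}\}$. This would require $k\ge1+2/\nu$ steps, but for $\nu\ne1$ it is only a conjecture.

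## Appendix A Proofs

### A.1 A coupling of the two samples

Write $L=L_n$ and $R=R_n$, and assume $R\ge n^{1/5}$. Let $X_1,\dots,X_n$ be a C$(0,1)$ sample, and let $H$ be the increasing map that transports C$(0,1)$ to $P_R$. It is odd, equals the identity on $[-R/2,R/2]$, and satisfies $|H(x)|\le2|x|$. A prime on $Z_n,T_n,\theta_k,\rho_k,M_m$ refers to the sample $H(X_1),\dots,H(X_n)$.

W.h.p. $\theta_0'=\theta_0$. For $1\le m\le4$, the function $\operatorname{Im}w^m$ is odd and $\operatorname{Re}w(x)^m=1+O(x^{-2})$. Therefore
$$\int w^mp_R=\int(\operatorname{Re}w^m-1)(p_R-p)=O(R^{-3}).\tag{9}$$
Also $|w(H(x))^m-w(x)^m|\le CR^{-1}\mathbf 1\{|x|>R/2\}$. It follows that
$$\sqrt n\,(M_m'-M_m)=O_{\mathbb P}(R^{-3/2}+\sqrt nR^{-3})=O_{\mathbb P}(n^{-1/10}).$$
So Lemma 2.2 applies to both samples. Bahadur's representation of sample quantiles [1] gives
$$\sqrt n(\theta_0-i)=\mathbb G_n\psi+O_{\mathbb P}(n^{-1/4}\log n),\qquad\psi(x)=\tfrac\pi2\big(\operatorname{sgn}x+i\operatorname{sgn}(|x|-1)\big).$$
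With $\varphi=w-\psi/(2i)$ we obtain, both with and without primes on the left,
$$\sqrt n\,\rho_0=\mathbb G_n\varphi+O_{\mathbb P}(n^{-1/10}),\qquad\sqrt n\,M_2=\mathbb G_nw^2+O_{\mathbb P}(n^{-1/10}).\tag{10}$$

**Lemma A.1.** *Let $f_\lambda$ be functions indexed by a subset of $[-n,n]^3$. Suppose $|f_\lambda|\le b_\lambda\le n$, $\|f_\lambda\|\le\sigma_\lambda$ and $|f_\lambda(x)-f_\mu(x)|\le n(1+|x|)|\lambda-\mu|$. Then w.h.p., for all $\lambda$,*
$$|\mathbb G_nf_\lambda|\le C(\sigma_\lambda+b_\lambda n^{-1/2}+n^{-3})\log n .$$

*Proof.* Cover the index set by $O(n^{33})$ cubes of side $n^{-10}$. In each cube choose an index whose value of $\sigma_\lambda+b_\lambda n^{-1/2}$ is within $n^{-3}$ of the infimum over the cube. Bernstein's inequality and a union bound give the claim for the chosen indices. W.h.p. $\max_j|X_j|\le n^2$. On this event, the Lipschitz condition and (4) show that $\mathbb G_nf_\lambda$ varies by at most $Cn^{-3}$ within a cube. ∎

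In all applications below, the Lipschitz condition follows from Lemma 2.1 and $|t|\le L$.

**Lemma A.2.** *Put $D(t)=\big(n^{-1/4}|t|^{3/2}+(n^{-1/2}+R^{-1/2}+\sqrt nR^{-3})|t|+n^{-3}\big)\log^3n$. W.h.p., for all $|t|\le L$,*
$$|Z_n(t)-\mathbb G_n\tilde g_t-\ell_t(\sqrt n\rho_k)|\le D(t),$$
$$|Z_n'(t)-\mathbb G_n\tilde g_t-\ell_t(\sqrt n\rho_k')|\le D(t)+\frac{C\sqrt n}{R^2(1+R|t|)} .$$

*Proof.* We prove the second inequality. The first is the case in which $H$ is the identity and $p_R=p$. Let $\delta=n^{-1/2}\log n$ and $\tilde g_t^\theta(x)=\tilde g_t((x-\alpha)/\beta)$. By (5) and Lemma 2.2, it suffices to bound
$$\mathbb G_n\big[(\tilde g_t^\theta-\tilde g_t)\circ H\big]+\mathbb G_n\big[\tilde g_t\circ H-\tilde g_t\big]+\sqrt n\int\tilde g_t^\theta\,p_R$$
uniformly in $|\theta-i|\le\delta$. The two functions in brackets are bounded by $C|t|$. By Lemma 2.1 and (4), their norms are at most $C|t|^{3/2}\delta^{1/2}$ and $C|t|R^{-1/2}$. Lemma A.1 handles both terms.

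The integral equals $\int\tilde g_t(y)\beta p_R(\alpha+\beta y)\,dy$. Uniformly in $y$,
$$\beta p(\alpha+\beta y)=p(y)\big(1-\alpha s(y)-(\beta-1)v(y)+O(\delta^2)\big).$$
The function $\Delta=p_R-p$ vanishes on $[-R/2,R/2]$ and satisfies $|\Delta(y)|+|y\Delta'(y)|\le Cy^{-2}$. Hence $\int|\beta\Delta(\alpha+\beta y)-\Delta(y)|\,dy\le C\delta/R$. The orthogonality in Lemma 2.1 now gives
$$\int\tilde g_t^\theta\,p_R=\int\tilde g_t\,p_R+O\big(|t|(\delta^2+\delta/R)\big).$$
By symmetry and (9), $\int\tilde g_tp_R=\int g_tp_R+O(|t|R^{-3})$. An application of (8) finishes the proof. ∎

### A.2 Proof of Theorem 4.1

a) By (10) for $k=0$, and by Lemma 2.2 for $k\ge1$, we have $\sqrt n(\rho_k'-\rho_k)=o_{\mathbb P}(1)$. For every sample,
$$|Z_n(t)|^2\le n(1+t^2).\tag{11}$$
Using (11) for $|t|>L$ and Lemma A.2 for $|t|\le L$, we get
$$\int|Z_n'(t)-Z_n(t)|^2e^{-a|t|}\,dt\le CnR^{-5}+o_{\mathbb P}(1)=o_{\mathbb P}(1).$$
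Thus $T_{n,a}'$ and $T_{n,a}$ have the same continuous limit law.

b) The two samples coincide with probability at least $1-Cn/R$. This proves the last assertion and the case $k\ge3$.

Let $k\in\{0,1,2\}$. We combine a Gaussian approximation with an anti-concentration bound, a strategy familiar from [5, 6]. Since the number of weights is unrestricted, the bound is proved directly in Steps 2 and 3.

**Step 1: a common approximation.** Put
$$\tau=n^{-k/2},\qquad\nu(t)=\tau+|t|^{3/2},\qquad\varepsilon_n=(r_n/R)^2\to0 .$$
Then $\sqrt nR^{-2}=\varepsilon_n\tau$ and $|t|\le n^{k/6}\nu(t)$. Since $n^{k/6}R^{-1/2}\le n^{(k-3)/24}$ for large $n$, we have $D(t)\le Cn^{-1/24}\nu(t)\log^3n$.

Let $F$ be the distribution function of C$(0,1)$. By [15], the sample can be constructed together with a Brownian bridge $U_n$ such that
$$\sup_x|\mathbb G_n\mathbf 1_{(-\infty,x]}-U_n(F(x))|=O_{\mathbb P}(n^{-1/2}\log n).$$
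Let $\mathbb Gf=\int f\,d(U_n\circ F)$. This is a centred Gaussian process with the covariances of $\mathbb G_n$. For piecewise smooth $f$, integration by parts bounds $|\mathbb G_nf-\mathbb Gf|$ by the above supremum times the total variation of $f$.

With $K=n^{1/9}$, put $f_t(x)=\tilde g_t(x)\chi(tx/K)$. By Lemma 2.1, $f_t$ has total variation at most $CK|t|$, and
$$\|f_t-\tilde g_t\|^2\le C|t|^3/K.\tag{12}$$
Apply Lemma A.1 to $\tilde g_t-f_t$ and to $\tilde g_t$, and note that $Kn^{-1/2}n^{k/6}\le n^{-1/18}$. We find that w.h.p., for all $|t|\le L$,
$$|\mathbb G_n\tilde g_t-\mathbb Gf_t|\le Cn^{-1/18}\nu(t)\log^2n,\qquad|\mathbb Gf_t|\le C(\tau+|t|^{3/2}\log n).\tag{13}$$

Let $\zeta=\mathbb Gw^2$, let $\Lambda$ be the real-linear map $z\mapsto\zeta\bar z$, and put $\xi=\Lambda^k(\mathbb G\varphi)$. The law of $(\zeta,\xi)$ does not depend on $n$. The functions $\varphi$ and $w^2$ have bounded variation. So (10) and Lemma 2.2 show that $\sqrt n\rho_k$ and $\sqrt n\rho_k'$ both equal $\tau(\xi+O_{\mathbb P}(n^{-1/10}))$. Define
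$$Z(t)=\mathbb Gf_t+\tau\,\ell_t(\xi).$$
By Lemma A.2 and (13), w.h.p. and for all $|t|\le L$, both $|Z_n(t)-Z(t)|$ and $|Z_n'(t)-Z(t)|$ are at most
$$n^{-1/25}\nu(t)+\frac{C\varepsilon_n\tau}{1+R|t|},$$
while $|Z(t)|\le C(1+|\xi|)\tau+C|t|^{3/2}\log n$.

Let $t_1=n^{-k/3}/\log n$. For $|t|\le t_1$ we have $|t|^{3/2}\le\tau(\log n)^{-3/2}$. For $|t|\ge t_1$ we have $\tau\le|t|^{3/2}(\log n)^{3/2}$ and $R|t|\ge n^{1/12}/\log n$. Put $\delta_n=(\varepsilon_n+n^{-1/25})^{1/2}$ and
$$e(t)=\begin{cases}\delta_n\tau^2,&|t|\le t_1,\\ n^{-1/30}|t|^3,&t_1<|t|\le L.\end{cases}$$
Then $e\ge n^{-3}$ for large $n$, and the preceding bounds give, w.h.p.,
$$\big||Z_n|^2-|Z|^2\big|\le e\quad\text{and}\quad\big||Z_n'|^2-|Z|^2\big|\le e\qquad\text{on }[-L,L].\tag{14}$$

**Step 2: few directions dominate the error.** Call a real unit vector $u\in L^2(p)$ a *direction* if it is orthogonal to $1$, $\operatorname{Re}w^2$ and $\operatorname{Im}w^2$. For a direction $u$, put
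$$h_u(t)=\int f_tu\,p+\tau\,\ell_t\Big(\Lambda^k\int\varphi u\,p\Big).$$
This function is random only through $\zeta$. We construct directions $u_0,\dots,u_m$ and non-random numbers $b_l>0$ such that
$$\sum_{l=0}^mb_l\to0\qquad\text{and, w.h.p.,}\qquad\sum_{l=0}^mb_l^2|h_{u_l}|^2\ge3e\ \text{ on }[-L,L].\tag{15}$$

Let $u_0$ be the normalized residual of $\operatorname{Im}\varphi$ after projection on the span of $1,\operatorname{Re}w^2,\operatorname{Im}w^2$. The residual is non-zero because $\operatorname{Im}\varphi$ jumps at 0. Thus $z_0=\int\varphi u_0p$ has positive imaginary part. For $k=0,1,2$, the number $\Lambda^kz_0$ equals $z_0$, $\zeta\bar z_0$, $|\zeta|^2z_0$, respectively. As $\zeta$ is a non-degenerate planar normal vector, $|\operatorname{Im}\Lambda^kz_0|>0$ almost surely, and its law does not depend on $n$.

For $|t|\le t_1$ we have $A(t)\ge1$ and $\|f_t\|\le C\tau(\log n)^{-3/2}$. Hence
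$$|h_{u_0}(t)|\ge\tau\big(|\operatorname{Im}\Lambda^kz_0|-C(\log n)^{-3/2}\big).$$
With $b_0=\delta_n^{1/4}$, the inequality in (15) therefore holds w.h.p. on $[-t_1,t_1]$.

Next let $V$ be the span of $1$ and the real and imaginary parts of $w^2$ and $\varphi$. We claim that
$$\operatorname{dist}(\operatorname{Re}\tilde g_t,V)^2\ge\frac{c\,t^3}{1+t},\qquad t>0.\tag{16}$$
The projection of $\operatorname{Re}\tilde g_t$ on $V$ has norm at most $Ct$. Each of the five functions spanning $V$ is a constant plus $O(1/x)$ on $x>1$. So the projection equals $b+O(t/x)$ there, for some $b=b(t)$. Also $\operatorname{Re}\tilde g_t(x)=-t\sin(tx)+O(1/x)$.

Let $x_0=C_0(1+1/t)$ with $C_0$ large. For $x\ge x_0$, the two error terms add up to at most $t/4$. On a third of each period, $|t\sin(tx)+b|\ge t/2$. Hence the residual has modulus at least $t/4$ on a set of probability at least $c/x_0$, which proves (16).

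Let $t_l=t_1(1+c_1/L)^{l-1}$ with $c_1>0$ small, and let $m$ be the first index with $t_{m+1}\ge L$. Then $m=O(L\log n)=n^{o(1)}$. For $1\le l\le m$, let $u_l$ be the normalized residual of $\operatorname{Re}\tilde g_{t_l}$ after projection on $V$. It is a direction, and $h_{u_l}(t)=\int f_tu_lp$.

For $t_l\le t\le t_{l+1}$, Lemma 2.1 and (4) give $\|\tilde g_t-\tilde g_{t_l}\|^2\le Cc_1t^3/L$. If $c_1$ is small enough, this bound together with (12) and (16) yields $|h_{u_l}(t)|^2\ge c\,t^3/L$. The same holds at $-t$, because $f_{-t}=\bar f_t$. The choice $b_l=n^{-1/70}$ for $1\le l\le m$ completes the proof of (15).

**Step 3: comparison of the acceptance probabilities.** Each set $\{T_n(\omega)>c_n(\omega)\}$ is open in the space of residual vectors. By Lindelöf's theorem we may assume that $\Omega_n$ is countable. For a real function $\eta$ of $(t,\zeta)$, bounded in $t$, define the event
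$$\mathcal A(\eta)=\Big\{\int_{-L}^L\big(|Z|^2+\eta\big)\,\omega\le c_n(\omega)\ \text{ for all }\omega\in\Omega_n\Big\}.$$
We claim that for every direction $u$ and every $b>0$,
$$\mathbb P(\mathcal A(\eta))\le\mathbb P\big(\mathcal A(\eta+b^2|h_u|^2)\big)+b.\tag{17}$$

The variable $N=\mathbb Gu$ is standard normal and independent of the process $\mathbb G^\circ f=\mathbb Gf-N\int fu\,p$. We have $\zeta=\mathbb G^\circ w^2$. By real-linearity, $Z=Z^\circ+Nh_u$, where $Z^\circ$, $h_u$ and $\eta$ are determined by $\mathbb G^\circ$.

Condition on $\mathbb G^\circ$. Each integral in $\mathcal A(\eta)$ is a convex function of $N$, so $\mathcal A(\eta)=\{N\in I\}$ for an interval $I$. If both $N+b$ and $N-b$ lie in $I$, then $\mathcal A(\eta+b^2|h_u|^2)$ occurs, because
$$|Z|^2+b^2|h_u|^2=\tfrac12|Z+bh_u|^2+\tfrac12|Z-bh_u|^2 .$$
The remaining part of $I$ has length at most $2b$, and so has probability at most $2b/\sqrt{2\pi}\le b$. This proves (17).

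Outside an event of probability $o(1)$, acceptance on the Cauchy sample implies $\mathcal A(-e)$, by (14). By (3) and (11), the frequencies $|t|>L$ contribute at most $n^{-3}\int_{-L}^L\omega\le\int_{-L}^Le\,\omega$ to $T_n'(\omega)$. So, again by (14), $\mathcal A(2e)$ implies acceptance on the second sample. Applying (17) to $u_0,\dots,u_m$ in turn, and then (15), we obtain
$$\begin{aligned}\mathbb P_{H_0}(\text{accept})&\le\mathbb P(\mathcal A(-e))+o(1)\\&\le\mathbb P\Big(\mathcal A\Big(-e+\sum_lb_l^2|h_{u_l}|^2\Big)\Big)+\sum_lb_l+o(1)\\&\le\mathbb P(\mathcal A(2e))+o(1)\ \le\ \mathbb P_{P_R}(\text{accept})+o(1).\end{aligned}$$
Exchanging the two samples gives the reverse inequality. ∎

### A.3 Proof of Theorem 4.3

Let $b=\sqrt{nR}$. Let $u$ be the uniform density on $[-1/b,1/b]$, with characteristic function $\hat u(x)=\sin(x/b)/(x/b)$, and put
$$S_n=\frac1n\sum_{j\ne l}\big(1-\hat u(Y_j-Y_l)\big).$$
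By Appendix A.1, $\beta_k\to1$ in probability under both laws. Since $0\le1-\hat u(x)\le x^2/b^2$, under $P_R$ we have $S_n=O_{\mathbb P}(nR/b^2)=O_{\mathbb P}(1)$.

Under $H_0$, about half of the observations lie in $[-1,1]$. The number outside $[-5b,5b]$ tends to infinity in probability, because $b=o(n)$. As $1-\hat u(x)\ge1/2$ for $|x|\ge2b$, we get $S_n\to\infty$ in probability.

It remains to reproduce $-S_n$, up to a constant, by a non-negative weight. Let $\Phi_N(x)=\sum_{|m|<N}(1-|m|/N)e^{imx}$ be the Fejér kernel, and put
$$Q(x)=(\Phi_N(x)-1)(\Phi_N(Nx)-1)=\sum_mq_me^{imx}.$$
Then $q_m=q_{-m}\ge0$ and $q_0=0$. As $N\to\infty$, $Q\to1$ in measure on $[0,2\pi]$. For large $W$ put
$$\omega(t)=t^{-2}\sum_mq_m\,u(t-mW).$$
Since $|Z_n(t)|^2/t^2=n^{-1}|\sum_je^{itY_j}|^2+O(n/|t|)$ for $|t|\ge1$,
$$T_n(\omega)=Q(0)+\frac1n\sum_{j\ne l}Q\big(W(Y_j-Y_l)\big)\,\hat u(Y_j-Y_l)+O\Big(\frac{nQ(0)}W\Big).$$

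Fix $n$, and let $W$ be uniform on $[W_0,2W_0]$ and independent of the data. The residuals are almost surely distinct, so each $W(Y_j-Y_l)$ with $j\ne l$ becomes uniform modulo $2\pi$ as $W_0\to\infty$. We can therefore choose first $N$, then $W_0$, and then, by Fubini's theorem, a single value of $W$ such that under both laws
$$\mathbb P\big(|T_n(\omega)-Q(0)-(n-1)+S_n|>1\big)\le1/n .$$
Call this weight $\omega_n$. Then $T_n(\omega_n)-Q(0)-n$ tends to $-\infty$ in probability under $H_0$ and is tight under $P_{R_n}$. Hence the power tends to 1. ∎
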